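\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lf}{\mathcal{L}}

\begin{document}

\title{Sharp quantization rates for partially observed optimal stopping of discrete-time Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal stopping over $T$ periods for a Markov chain with a hidden component in $\RR^m$ and a bounded Lipschitz transition density. We reduce the hidden component to $N$ states, and then the filter to a grid of $M$ points. The errors are of order $\min\{1,\,TB^{-1/2-2/m},\,\sqrt T\,B^{-1/2-1/m}\}$, with $B=N$ and $B=\log M$ respectively. They hold for the value and, uniformly, for the performance of all stopping times. No mixing condition or lower bound on the density is needed. This improves the bound of de Saporta, Dufour and Nivot, which has exponent $1/m$ and constants exponential in $T$. Matching lower bounds show that the uniform errors have the best possible order, jointly in $T$ and $B$.
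\end{abstract}

\section{Introduction}

We study how accurately a finite model can reproduce an optimal stopping problem for a Markov chain with a hidden component in $\RR^m$ and an observed component in $\RR^n$. The filter is a sufficient statistic for this problem, but it has infinite dimension. Quantization methods therefore make two reductions. The hidden component is given $N$ values, so that the filter becomes a vector, and this vector is confined to a grid of $M$ points. We look for the best possible error in terms of $N$, $M$ and the horizon $T$.

The closest work is that of de Saporta, Dufour and Nivot \cite{SDN}, who extend the filter quantization of \cite{PRS} to continuous hidden states. Assuming that the observation density is bounded below, they bound the error on the value by a sum of two terms. The first has order $N^{-1/m}$, with a constant that their estimates allow to grow exponentially in $T$. The second is a quantization error, of generic order $M^{-1/(N+n-1)}$, multiplied by constants as large as $(C\sqrt N)^{T+1}$. For fixed $T$, balancing the two gives $(\log M/\log\log M)^{-1/m}$.

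In \cite{KBY}, hidden-state quantization for discounted control also gives an error of first order in the mesh, and finite-window policies are analysed under filter stability. In \cite{Sel}, stationary quantizers raise the order for filtering to $N^{-2/m}$, using additional smoothness. Particle methods, applied to stopping in \cite{Lud}, have exponents that do not vanish with the dimension. For smooth controlled diffusions, \cite{BEHZ} proves the order $N^{-1/2}$ and shows that it is sharp for the particle problem considered there. For filtering, \cite{LWDL} reaches $N^{-1/2-2/(m(m+4))}$. Limits on finite memory have recently been studied for control in \cite{KES} and for prediction in \cite{FM}. To our knowledge, the optimal order for Lipschitz densities and its dependence on the horizon were not known.

We show that this order is
\begin{equation}\label{rate}
\mathcal E(T,B)=\min\Big\{1,\ \frac{T}{B^{1/2+2/m}},\ \frac{\sqrt T}{B^{1/2+1/m}}\Big\},
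\end{equation}
with $B=N$ for the first reduction and $B=\log M$ for the second. The upper bounds need no lower bound on the density. As in \cite{SDN}, the value is approximated by a finite backward recursion whose grid and weights do not depend on the reward. The recursion also yields a nearly optimal stopping rule with $M$ memory states. The lower bounds hold even under the assumptions of \cite{SDN}. They concern the uniform error of linear models of order $N$ and the loss of rules with $M$ states. They do not concern the cost of computing the optimal value alone, for which simulation methods that retain the whole history, such as \cite{GC}, can be much cheaper.

Our method splits each function, on each cell of a partition, into its infimum and a nonnegative remainder. In an integral $\int fg\,d\lambda$, only the product of the two remainders is sampled. The estimator is nonnegative and unbiased, and its variance is a small multiple of its mean. An entropy argument then makes errors accumulate like $\sqrt T$, although the filter need not forget. Several ingredients are borrowed. Sampling a remainder goes back to Bakhvalov \cite{Bak}; see \cite{GMRSW} for a related use in communication protocols. Random grids in dynamic programming appear in \cite{Rust}, and unbiased rounding along a tree in \cite{CL}. Our partition follows Birman and Solomyak \cite{BS}, and our count of grid points follows Kolmogorov and Tikhomirov \cite{KT}. The information estimate in Lemma~\ref{memory} is of the kind used for correlation estimation in \cite{HLPS}.

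Section~\ref{sec:pb} sets up the problem and states a general error estimate, proved in the Appendix. Section~\ref{sec:approx} contains the two approximations. Section~\ref{sec:ex} gives an example showing that both are optimal.

\section{Problem formulation}\label{sec:pb}

Let $\XX\subset\RR^m$ and $\YY\subset\RR^n$ be Borel sets. We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|z\|_1$ for the $\ell^1$ norm of a vector, and $\lambda(f)=\int f\,d\lambda$. The set of $1$-Lipschitz functions from $\XX$ to $[0,1]$ is denoted by $\F$.

\subsection{Optimal stopping}

Let $(X_t,Y_t)_{0\le t\le T}$ be a Markov chain on $\XX\times\YY$ started at $(\mathbf x,\mathbf y)$, with expectation $\E$. All stopping times are bounded by $T$ and relative to the filtration of $Y$. Given a reward $H$, set
\[
J(\tau)=\E[H(X_\tau,Y_\tau)],\qquad V=\sup_\tau J(\tau).
\]

\begin{definition}
A \emph{rule with $M$ states} is a stopping time $\tau=T\wedge\inf\{t:S_t\in\mathcal A_t\}$, where $S_0=1$ and $S_t=F_t(S_{t-1},Y_t)\in\{1,\dots,M\}$. The measurable maps $F_t$ and the sets $\mathcal A_t$ are arbitrary.
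\end{definition}

\noindent\textbf{Assumption A.} There are probability measures $\lambda$ on $\XX$ and $\nu$ on $\YY$ such that
\begin{itemize}
\item[(A1)] the transition law from $(x,y)$ is $r(u,v,x,y)\lambda(du)\nu(dv)$ for a measurable $r\ge0$;
\item[(A2)] $\int|x|^{2+\beta}\lambda(dx)<\infty$ for some $\beta>0$, and $\int|y|\,\nu(dy)<\infty$.
\end{itemize}

\noindent\textbf{Assumption B.} For some $L\ge1$,
\begin{itemize}
\item[(B1)] $r\le L$;
\item[(B2)] $|r(u,v,x,y)-r(u',v,x',y')|\le L(|u-u'|+|x-x'|+|y-y'|)$;
\item[(B3)] $0\le H\le1$ and $|H(x,y)-H(x',y')|\le|x-x'|+|y-y'|$.
\end{itemize}

An affine change brings any bounded Lipschitz reward to the form (B3). These are the hypotheses of \cite{SDN} without the condition
\begin{equation}\label{LB}
\inf_{v,x,y}\int r(u,v,x,y)\lambda(du)>0 .
\end{equation}
The moment of $\nu$ is implicit there: under \eqref{LB}, their $L^2$ quantization error is finite only if $\nu$ has a second moment. Constants $C,C_0,C_1,N_*,M_*$ depend only on $m,n,L,\beta$ and the moments in (A2), and never on $T$. The value of $C$ may change between lines.

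\subsection{Auxiliary problem under the reference measure}

Let $v_0=\mathbf y$, and let $\E_\nu$ denote integration of $(v_1,\dots,v_T)$ against $\nu^{\otimes T}$. Define the unnormalized filter by
\[
\rho_1(u)=r(u,v_1,\mathbf x,\mathbf y),\qquad
\rho_{t+1}(u)=\int\rho_t(x)r(u,v_{t+1},x,v_t)\lambda(dx).
\]
Put $G_0=H(\mathbf x,\mathbf y)$ and $G_t=\lambda(\rho_tH(\cdot,v_t))$. Since $\rho_t$ is the joint density of $(X_t,Y_1,\dots,Y_t)$, we have $J(\tau)=\E_\nu G_\tau$.

An approximation replaces $G_t$ by a bounded measurable function $\widehat G_t$ of $(v_1,\dots,v_t)$. We set
\[
\widehat J(\tau)=\E_\nu\widehat G_\tau,\qquad
\widehat V=\sup_\tau\widehat J(\tau),\qquad
\Delta=\sup_\tau|\widehat J(\tau)-J(\tau)|.
\]
If $\widehat G\ge0$ and $\widehat\tau$ maximizes $\widehat J$, then
\begin{equation}\label{conseq}
|V-(\widehat V\wedge1)|\le\Delta\wedge1,\qquad 0\le V-J(\widehat\tau)\le2(\Delta\wedge1).
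\end{equation}

\begin{definition}\label{linear}
An approximation is a \emph{linear model of order $N$} if, for $t\ge1$,
\[
\widehat G_t=z_t\cdot h_t(v_t),\qquad z_1=z_1(v_1)\in\RR^N,\qquad z_{t+1}=z_tA_{t+1}(v_t,v_{t+1}),
\]
with real vectors $h_t$ and matrices $A_t$. When $r$ does not depend on its last argument, we require that $A_{t+1}$ not depend on $v_t$.
\end{definition}

Hidden Markov models with $N$ hidden states are the basic examples. By homogeneity, dynamic programming for a nonnegative linear model takes place on the product of a simplex and $\YY$.

Our approximations use a random \emph{design} $(\omega_1,\dots,\omega_T)$. Its entries are independent and are drawn once, independently of the chain. We write $\EE$ for expectation over the design and $\EE_t$ for integration over $\omega_t$ alone. Call a random variable $U$ an \emph{$(N,W)$-sum} if it is a nonnegative constant plus a sum of at most $N$ independent variables with values in $[0,W]$. Such a variable satisfies
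\begin{equation}\label{var}
\operatorname{Var}U\le\min\{NW^2,\ W\,\EE U\}.
\end{equation}

\begin{theorem}\label{prop}
Suppose that (A1) holds and $0\le H\le1$. For $1\le t\le T$, let $\widehat\rho_t(u)$ and $W_t$ be nonnegative measurable functions of $v_1,\dots,v_t$ and $\omega_1,\dots,\omega_{t-1}$, and let $\widehat G_t$ depend on these and on $\omega_t$. Assume $\widehat\rho_1=\rho_1$, $\widehat G_0=G_0$, and the following.
\begin{itemize}
\item[(a)] $\EE_t\widehat\rho_{t+1}(u)=\lambda(\widehat\rho_t\,r(u,v_{t+1},\cdot,v_t))$ and $\EE_t\widehat G_t=\lambda(\widehat\rho_tH(\cdot,v_t))$.
\item[(b)] As functions of $\omega_t$, both $\widehat\rho_{t+1}(u)$ and $\widehat G_t$ are $(N,W_t)$-sums.
\item[(c)] $\EE\E_\nu W_t\le\kappa$.
\end{itemize}
Then $\EE[\Delta\wedge1]\le\min\{2T\kappa\sqrt N,\ 8\sqrt{T\kappa}\}$.
\end{theorem}

The proof is in the Appendix. Note that (a) alone gives, by induction,
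\begin{equation}\label{mass}
\EE\E_\nu\lambda(\widehat\rho_t)=1.
\end{equation}

\section{Approximation results}\label{sec:approx}

Both approximations use one partition of $\XX$, which we describe first. It depends on a parameter $\gamma\in(0,1]$. Put $\alpha=m/(m+2)$, so that
\begin{equation}\label{conv}
\mathcal E(T,\gamma^{-\alpha})=\min\{1,\ T\gamma^{1-\alpha/2},\ \sqrt{T\gamma}\}.
\end{equation}

\subsection{Adaptive partition}

For $j\ge0$, let $\mathcal Q_j$ consist of the traces on $\XX$ of the half-open cubes of the lattice $2^{-j}m^{-1/2}\mathbb Z^m$, omitting those of zero $\lambda$-mass. For $c\in\mathcal Q_j$ put $d(c)=2^{-j}$ and $\mu(c)=\lambda(c)d(c)^2$. Cubes of different generations are regarded as distinct. A cube is \emph{heavy} if $\mu(c)>\gamma$.

Enumerate the non-heavy cubes of $\mathcal Q_0$ and pack them in that order into \emph{groups}, opening a new group whenever the mass would exceed $\gamma$. The tree $\T$ has root $\XX$. The children of the root are the groups and the heavy cubes of $\mathcal Q_0$. The children of a heavy cube are its subcubes of the next generation. All other nodes are leaves. For the root and the groups put $d(c)=1$ and $\mu(c)=\lambda(c)$.

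Write $\Lf$ for the set of leaves and $c^-$ for the parent of $c$. Children partition their parent up to a null set, and
\begin{equation}\label{tree}
\mu(c)\le\gamma\ \ (c\in\Lf),\qquad \frac{d(c^-)}{d(c)}\in\{1,2\},\qquad \sup_cf-\inf_cf\le d(c)\ \ (f\in\F).
\end{equation}

\begin{lemma}\label{size}
Under (A2),
\[
|\T|\le C_0\gamma^{-\alpha},\qquad
\sum_{c\in\T}\log^+\frac{\mu(c)}\gamma\le C_0\gamma^{-\alpha},\qquad
\sum_{c\in\T}\frac{\gamma}{d(c)}\le C_0\gamma^{1/(m+2)}.
\]
\end{lemma}

\begin{proof}
Let $x_Q$ be the centre of the cube defining $Q\in\mathcal Q_0$. By H\"older's inequality,
\[
S:=\sum_{Q}\lambda(Q)^\alpha\le
\Big(\sum_Q\lambda(Q)(1+|x_Q|)^{2+\beta}\Big)^\alpha
\Big(\sum_Q(1+|x_Q|)^{-(2+\beta)m/2}\Big)^{1-\alpha}\le C.
\]
The number $n(s)$ of cubes with $\mu(c)>s$ satisfies
\[
n(s)\le\sum_Q\sum_{j\ge0}\min\{2^{jm},\,4^{-j}\lambda(Q)/s\}\le4Ss^{-\alpha},
\]
as one sees by splitting the inner sum where its two geometric sequences cross. The non-heavy cubes of $\mathcal Q_0$ have total mass at most $S\gamma^{1-\alpha}$. Two consecutive groups have joint mass above $\gamma$, so there are at most $1+2S\gamma^{-\alpha}$ groups. The tree contains at most $(1+2^m)n(\gamma)$ cubes, which proves the first bound.

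The sum of logarithms is at most $\log(1/\gamma)+\int_\gamma^\infty n(s)\,ds/s\le C\gamma^{-\alpha}$.

For the last bound let $h=\gamma^{1/(m+2)}$. Nodes with $d(c)\ge h$ contribute at most $\gamma|\T|/h\le Ch$. The parent $p$ of any other node is a heavy cube with $d(p)<2h$, and $\gamma/d(c)=2\gamma/d(p)<2\lambda(p)d(p)$. These nodes contribute at most $2^{m+1}\sum_{j:\,2^{-j}<2h}2^{-j}\le2^{m+3}h$.
\end{proof}

For a function $f$ and a node $c$, write $\underline f_c=\inf_cf$ and $\overline f_c=\lambda(f1_c)/\lambda(c)$. Each $\omega_t$ is a copy of the following family of independent variables: $\xi_c$ with law $\lambda(\cdot\mid c)$ and $U'_c$ uniform on $[0,1)$ for $c\in\Lf$, and $U_c$ uniform on $[0,1)$ for $c\in\T$. A subscript $t$ on a map built from these variables means that it uses $\omega_t$.

\subsection{First approximation}

On a leaf $c$ we have
\begin{equation}\label{split}
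fg=f\,\underline g_c+\underline f_c\,(g-\underline g_c)+(f-\underline f_c)(g-\underline g_c).
\end{equation}
We integrate the first two terms exactly and sample the third. This leads to the following vectors in $\RR_+^{3|\Lf|}$, for nonnegative $f$ and $g$:
\begin{align*}
\mathsf a(f)&=\big(\lambda(c)\overline f_c,\ \lambda(c)\underline f_c,\ \lambda(c)(f(\xi_c)-\underline f_c)\big)_{c\in\Lf},\\
\mathsf b(g)&=\big(\underline g_c,\ \overline g_c-\underline g_c,\ g(\xi_c)-\underline g_c\big)_{c\in\Lf}.
\end{align*}
Both maps are positively homogeneous. Let $r^i_t(u,v,y)$ be the $i$-th coordinate of $\mathsf b_t(r(u,v,\cdot,y))$. Define $\widehat G_0=G_0$ and
\begin{equation}\label{first}
z_1=\mathsf a_1(\rho_1),\qquad
z_{t+1}=\sum_iz_t^i\,\mathsf a_{t+1}\big(r_t^i(\cdot,v_{t+1},v_t)\big),\qquad
\widehat G_t=z_t\cdot\mathsf b_t(H(\cdot,v_t)).
\end{equation}
This is a nonnegative linear model of order $3|\Lf|$.

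\begin{lemma}\label{one}
Let $f=\sum_i\pi_if_i$ be a finite sum with $f_i\in\F$, $\pi_i\ge0$ and $\sum_i\pi_i=\Pi$. Put $z=\sum_i\pi_i\mathsf a(f_i)$. For $g\in\F$, the variable $z\cdot\mathsf b(g)$ is an $(|\Lf|,\gamma\Pi)$-sum with mean $\lambda(fg)$. Moreover $\EE\|z\|_1=2\lambda(f)$.
\end{lemma}

\begin{proof}
The mean follows from \eqref{split} applied to each $f_i$. The random term attached to $c$ depends only on $\xi_c$, and lies in $[0,\Pi\mu(c)]\subset[0,\gamma\Pi]$ by \eqref{tree}. Finally, $\|z\|_1=\sum_{c\in\Lf}\lambda(c)(\overline f_c+f(\xi_c))$.
\end{proof}

\begin{theorem}\label{thN}
Under Assumptions A and B, for every $N\ge N_*$ there is a choice of $\gamma$ for which \eqref{first} has order at most $N$ and, for all $T\ge1$,
\[
\EE[\Delta\wedge1]\le C\,\mathcal E(T,N).
\]
\end{theorem}

\begin{proof}
Take $N_*=3C_0$ and $\gamma^{-\alpha}=N/(3C_0)$. Put $\widehat\rho_1=\rho_1$ and
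\[
\widehat\rho_{t+1}(u)=\sum_iz_t^ir_t^i(u,v_{t+1},v_t)=z_t\cdot\mathsf b_t(r(u,v_{t+1},\cdot,v_t)).
\]
Each coordinate of $\mathsf b(g)$ lies in $[0,\sup g]$ and is $2$-Lipschitz in $g$ for the uniform norm. Hence $r^i_t(\cdot,v,y)\in2L\F$. For fixed $\omega_1,\dots,\omega_{t-1}$, Lemma~\ref{one} therefore applies to $(\widehat\rho_t,z_t)$, with $\Pi_1=L$ and $\Pi_t=2L\|z_{t-1}\|_1$ for $t\ge2$. Since $r(u,v,\cdot,y)$ and $H(\cdot,y)$ belong to $L\F$, conditions (a) and (b) of Theorem~\ref{prop} hold with $W_t=L\gamma\Pi_t$. By Lemma~\ref{one} and \eqref{mass}, $\EE\E_\nu\|z_t\|_1=2$, so (c) holds with $\kappa=4L^2\gamma$. Theorem~\ref{prop} and \eqref{conv} conclude the proof.
\end{proof}

\subsection{Second approximation}

We now round the three kinds of coordinates of $\mathsf a(f)$. To spend only a bounded number of bits per leaf on average, we record the mass of every node, with a precision adapted to its diameter.

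Put $\eta_c=\gamma/d(c)$. The \emph{code} of $f\in\F$ is $z=((k_c,a_c)_{c\in\T},(e_c)_{c\in\Lf})$, where
\[
k_c=\Big\lfloor\frac{\underline f_c}{d(c)}\Big\rfloor,\qquad
a_c=\eta_c\Big\lfloor\frac{\lambda(f1_c)}{\eta_c}+U_c\Big\rfloor,\qquad
e_c=1\big\{2d(c)U'_c<f(\xi_c)-k_cd(c)\big\}.
\]
By \eqref{tree},
\begin{equation}\label{range}
k_cd(c)\le f<(k_c+2)d(c)\quad\text{on }c.
\end{equation}
Let $\mathcal Z$ be the set of codes obtained as $f$ and the random variables range over all their values. With the convention $\underline g_{c^-}=0$ at the root, define
\begin{align*}
\Lambda(z,g)&=\sum_{c\in\T}a_c(\underline g_c-\underline g_{c^-})
+\sum_{c\in\Lf}\lambda(c)d(c)\big[k_c(\overline g_c-\underline g_c)+2e_c(g(\xi_c)-\underline g_c)\big],\\
w(z)&=\sum_{c\in\T}\Big|a_c-\sum_{c'\text{ child of }c}a_{c'}\Big|
+2\sum_{c\in\Lf}\lambda(c)d(c)(k_c+2e_c).
\end{align*}
For $g\ge0$, $\Lambda(z,g)$ is nonnegative and positively homogeneous in $g$. Collecting the coefficient of $\underline g_c$ in its first sum gives
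\begin{equation}\label{lip}
|\Lambda(z,g)-\Lambda(z,g')|\le w(z)\sup|g-g'|.
\end{equation}

\begin{lemma}\label{count}
We have $\log|\mathcal Z|\le C\gamma^{-\alpha}$.
\end{lemma}

\begin{proof}
At the root, $k_c\in\{0,1\}$. Given $k_{c^-}$, relations \eqref{tree} and \eqref{range} leave at most four values for $k_c$. Given $k_c$, the number $\lambda(f1_c)/\eta_c$ lies in a known interval of length $2\mu(c)/\gamma$. This leaves at most $3+2\mu(c)/\gamma$ values for $a_c$. Including $e_c$, there are at most $40\max\{1,\mu(c)/\gamma\}$ choices at node $c$. Apply Lemma~\ref{size}.
\end{proof}

\begin{lemma}\label{two}
Let $f,g\in\F$ and let $z$ be the code of $f$. Then $\Lambda(z,g)$ is a $(2|\T|,2\gamma)$-sum with mean $\lambda(fg)$, and
\[
\EE w(z)\le3\lambda(f)+2C_0\gamma^{1/(m+2)}.
\]
\end{lemma}

\begin{proof}
The $k_c$ are not random. The terms containing $a_c$ and those containing $e_c$ are mutually independent. They lie in $[0,2\eta_cd(c)]$ and $[0,2\mu(c)]$ respectively, hence in $[0,2\gamma]$.

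Since $\EE a_c=\lambda(f1_c)$, the mean of the first sum in $\Lambda$ telescopes along the branches to $\sum_{c\in\Lf}\lambda(f1_c)\underline g_c$. By \eqref{range}, $d(c)(k_c+2\EE[e_c\mid\xi_c])=f(\xi_c)$. The second sum thus has mean $\sum_{c\in\Lf}\int_cf(g-\underline g_c)\,d\lambda$, and the total is $\lambda(fg)$.

The same identity shows that the second part of $w(z)$ has mean $2\lambda(f)$. In the first part, the leaves contribute $\lambda(f)$ on average. The other nodes contribute at most $2\sum_{c\in\T}\eta_c$, because the exact masses are additive and $|a_c-\lambda(f1_c)|\le\eta_c$. Lemma~\ref{size} gives the result.
\end{proof}

The previous observation must also be rounded. Take a maximal $\gamma$-separated subset of $\YY\cap\{|y|\le1/\gamma\}$, add the point $\mathbf y$, and let $q$ be a measurable nearest-point projection on this set. Then $|q(\YY)|\le(4/\gamma^2)^n$. Let $J^q$ be the performance for the density $r(u,v,x,q(y))$ and the reward $H(x,q(y))$.

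\begin{lemma}\label{obs}
We have $\sup_\tau|J^q(\tau)-J(\tau)|\le CT\gamma$.
\end{lemma}

\begin{proof}
Let $\delta(y)=1\wedge|y-q(y)|$. Then $\delta(\mathbf y)=0$ and $\nu(\delta)\le\gamma(1+\int|y|\,d\nu)$. For $t\ge1$ the density of $Y_t$ is at most $L$, so $\E\delta(Y_t)\le C\gamma$. Couple the two chains maximally at each step. From a common state $(x,y)$ they separate with probability at most $L\delta(y)$. If they never separate, they stop together and their rewards differ by at most $\sum_t\delta(Y_t)$. The difference of performances is therefore at most $(L+1)\sum_t\E\delta(Y_t)$.
\end{proof}

Our grid is $\Gamma=\mathcal Z\times q(\YY)$. Start from $f_1=\rho_1/L$. Let $z_t$ be the code of $f_t$ built with $\omega_t$, put $s_t=(z_t,q(v_t))$, and set
\begin{equation}\label{update}
f_{t+1}(u)=\frac{\Lambda_t\big(z_t,\,r(u,v_{t+1},\cdot,q(v_t))\big)}{L\,w(z_t)},
\end{equation}
with $0/0=0$. By \eqref{lip} and Assumption B, $f_{t+1}\in\F$, so the recursion is well defined. For a fixed design it reads $s_1=F_1(v_1)$ and $s_{t+1}=F_{t+1}(s_t,v_{t+1})$. The weights
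\[
p_1(s')=\nu\{v:F_1(v)=s'\},\qquad p_{t+1}(s,s')=\nu\{v:F_{t+1}(s,v)=s'\}
\]
do not depend on $H$. They are computed in advance from integrals against $\lambda$ and $\nu$ and infima over cells, which we treat as exact. For $s=(z,y)\in\Gamma$, define
\begin{equation}\label{DP}
\begin{aligned}
\widehat V_T(s)&=\Lambda_T(z,H(\cdot,y)),\\
\widehat V_t(s)&=\max\Big\{\Lambda_t(z,H(\cdot,y)),\ Lw(z)\sum_{s'\in\Gamma}p_{t+1}(s,s')\widehat V_{t+1}(s')\Big\},\quad 1\le t<T,\\
\widehat V_0&=\max\Big\{H(\mathbf x,\mathbf y),\ L\sum_{s'\in\Gamma}p_1(s')\widehat V_1(s')\Big\}.
\end{aligned}
\end{equation}
Let $\widehat\tau$ be the first time at which, along $(s_t)$, the first term attains the maximum, or $T$ if there is none. Applied to the actual observations, it is a rule with $|\Gamma|$ states.

\begin{theorem}\label{thM}
Under Assumptions A and B, for every $M\ge M_*$ there is a choice of $\gamma$ with $|\Gamma|\le M$ such that, for all $T\ge1$, the following holds. The number $\widehat V_0$ and the rule $\widehat\tau$ are the value and an optimal stopping time of a nonnegative approximation satisfying
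\[
\EE[\Delta\wedge1]\le C\,\mathcal E(T,\log M).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{count} and the bound on $|q(\YY)|$ give $\log|\Gamma|\le C_1\gamma^{-\alpha}$. Take $\gamma^{-\alpha}=(\log M)/C_1$, with $M_*$ so large that $\gamma\le1$ and $4LC_0\gamma^{1/(m+2)}\le1$. Define $\widehat G_0=G_0$ and
\[
\Pi_1=L,\qquad\Pi_{t+1}=Lw(z_t)\Pi_t,\qquad
\widehat\rho_t=\Pi_tf_t,\qquad
\widehat G_t=\Pi_t\Lambda_t(z_t,H(\cdot,q(v_t))).
\]
Multiplying \eqref{DP} by $\Pi_t$ shows that $\Pi_t\widehat V_t(s_t)$ is the Snell envelope of $\widehat G$ under $\nu^{\otimes T}$. Thus $\widehat V=\widehat V_0$ and $\widehat\tau$ maximizes $\widehat J$.

By \eqref{update}, $\widehat\rho_{t+1}(u)=\Pi_t\Lambda_t(z_t,r(u,v_{t+1},\cdot,q(v_t)))$. Neither $f_t$ nor $\Pi_t$ depends on $\omega_t$. Lemma~\ref{two} therefore gives conditions (a) and (b) of Theorem~\ref{prop} for the problem $J^q$, with $N=2|\T|$ and $W_t=2L\gamma\Pi_t$. Together with \eqref{mass}, it also gives
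\[
\EE\E_\nu\Pi_{t+1}\le3L+\tfrac12\,\EE\E_\nu\Pi_t .
\]
Hence $\EE\E_\nu\Pi_t\le6L$ for all $t$, and (c) holds with $\kappa=12L^2\gamma$. Theorem~\ref{prop} bounds the truncated error relative to $J^q$ by a constant times \eqref{conv}. Lemma~\ref{obs} adds at most $1\wedge CT\gamma$, which obeys the same bound.
\end{proof}

In view of \eqref{conseq}, the finite recursion \eqref{DP} satisfies
\[
\EE\big|V-(\widehat V_0\wedge1)\big|+\EE\big[V-J(\widehat\tau)\big]
\le C\min\Big\{\frac{T}{(\log M)^{1/2+2/m}},\ \frac{\sqrt T}{(\log M)^{1/2+1/m}}\Big\}.
\]
For each reward, some deterministic design attains this bound, and a random design attains twice the bound with probability at least $1/2$. Accuracy $\varepsilon\in(0,1)$ is reached with $N$ and $\log M$ of order
\[
\min\big\{(T/\varepsilon)^{2m/(m+4)},\ (T/\varepsilon^2)^{m/(m+2)}\big\}.
\]
A simpler code gives a bound that involves neither dimension nor regularity.

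\begin{proposition}\label{free}
Assume only (A1), (B1), that $H$ is measurable with values in $[0,1]$, and that $r$ and $H$ do not depend on $y$. For every $N\ge1$, a recursion of the form \eqref{DP} on $2^N$ points satisfies $\EE[\Delta\wedge1]\le8L\sqrt{T/N}$.
\end{proposition}

\begin{proof}
Replace $\F$ by the set of all measurable functions with values in $[0,1]$, and omit $q$. Let $\omega_t$ consist of independent variables $\xi_i\sim\lambda$ and $U_i$ uniform on $[0,1)$, for $i\le N$. Use
\[
z^i=1\{U_i<f(\xi_i)\},\qquad \Lambda(z,g)=\frac1N\sum_iz^ig(\xi_i),\qquad w(z)=\Lambda(z,1).
\]
Then $\Lambda(z,g)$ is an $(N,1/N)$-sum with mean $\lambda(fg)$, and \eqref{update} takes values in $[0,1]$. As in the preceding proof, Theorem~\ref{prop} applies, now with $W_t=L\Pi_t/N$. By \eqref{mass}, $\EE\E_\nu\Pi_t=L$, so $\kappa=L^2/N$.
\end{proof}

\section{Extremal example}\label{sec:ex}

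In the following model, the observer must guess a hidden sign. The evidence is a weak correlation between two consecutive observations, present only at rare times that are themselves seen through noise.

Fix $T\ge3$ and an integer $D\ge48$. Put
\[
h=(2D)^{-1/m},\qquad p=h^2,\qquad \epsilon_D=D^{-1/2}\min\{Tp,\sqrt{Tp}\}.
\]
Apart from $\mathbf x$, a hidden state consists of two signs $\zeta,\theta$ and a position. The position is $\mathrm{even}$, $\mathrm{odd}$, or one of the $2D$ \emph{sites} $(i,\sigma)\in\{1,\dots,D\}\times\{\pm1\}$. For each $(\zeta,\theta)$, the two named positions form two singleton clusters and the sites form a third cluster. With $\{\mathbf x\}$ there are $13$ clusters. Place them in unit cubes at mutual distance at least $1$ inside $[0,25]\times[0,1]^{m-1}$, with the sites on a lattice of spacing $h$. Let $\lambda$ give mass $1/13$ to each cluster, spread uniformly. Identify $\{\pm1\}^D\times\{\pm1\}$ with a subset $\YY$ of $[0,1]$, let $\nu$ be uniform, and choose any $\mathbf y$.

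The sign $\zeta$ never changes, and $\theta$ changes only where stated.
\begin{itemize}
\item From $\mathrm{even}$, a uniform pair $(a,o')$ is observed. With probability $h$ the chain moves to the site $(i,a_i)$, with $i$ uniform. Otherwise it moves to $\mathrm{odd}$.
\item From $\mathrm{odd}$ or a site, the chain moves to $\mathrm{even}$ and a pair $(b,o)$ is observed. From the site $(i,\sigma)$, with probability $h$ the sign $\theta$ flips and $b$ has density $1+\zeta\sigma b_i/2$ relative to the uniform law. In all other cases $b$ is uniform. Independently, $o$ equals the new value of $\theta$ with probability $3/4$.
\item From $\mathbf x$, the chain draws $\zeta$ uniformly and moves as from $(\zeta,1,\mathrm{even})$.
\end{itemize}
The reward is $1/2$ at $\mathbf x$, $(1+\zeta)/2$ at position $\mathrm{even}$, and $(1-\zeta)/2$ elsewhere. Thus
\begin{equation}\label{guess}
J(\tau)=\tfrac12+\tfrac12\E[\zeta(-1)^\tau].
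\end{equation}

The density $r$ does not depend on $y$ and is at most $13\cdot9/4<30$. It changes by at most $26h$ when $u$ or $x$ moves within a cluster. Assumptions A and B therefore hold with $L=30$ and with moments bounded independently of $D$ and $T$. The infimum in \eqref{LB} is at least $1/4$.

Call times $2k-1,2k$ the $k$-th \emph{cycle}. Its observations are $(a_k,o_k')$ and $(b_k,o_k)$, and $I_k$ indicates a flip during it. The $I_k$ are Bernoulli$(p)$, and $o_k=(-1)^{I_1+\dots+I_k}e_k$ for signs $e_k$ of mean $1/2$. The variables $\zeta,I_k,e_k,o'_k$ are all independent. Given them, the pairs $(a_k,b_k)$ are independent, with density
\begin{equation}\label{dens}
1+\zeta I_k\frac{\langle a,b\rangle}{2D}
\end{equation}
relative to the uniform law. We denote averages under the uniform law by $\E_0$.

\begin{lemma}\label{dual}
Let $E$ be a space of real functions on $\{\pm1\}^D$ of dimension $d$, with $1\le d\le D/24$. There is a function $\psi(a,b)$ with $|\psi|\le1$ such that each $\psi(a,\cdot)$ is orthogonal to $E$ and $\E_0[\psi(a,b)\langle a,b\rangle]=\sqrt D/16$.
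\end{lemma}

\begin{proof}
Let $g_a=\langle a,\cdot\rangle/\sqrt D$, and use the $L^1$ norm of the uniform law. By duality for each $a$, followed by rescaling, it suffices to show that the mean distance from $g_a$ to $E$ is at least $1/16$.

Otherwise, at least half of the $g_a$ are within $1/8$ of $E$. A Hamming ball of radius $D/4$ has mass at most $e^{-D/8}$, by Hoeffding's inequality. So we can select at least $e^{D/8}/2$ such vectors $a$, any two differing in at least $D/4$ coordinates. For these, $\|g_a\|\le1$, and Khintchine's inequality gives $\|g_a-g_{a'}\|\ge|a-a'|/\sqrt{3D}>1/2$. Their approximants in $E$ are $1/4$-separated and have norm at most $9/8$. By comparison of volumes there are at most $10^d$ of them. This contradicts $e^{D/8}\ge e^{3d}>2\cdot10^d$.
\end{proof}

\begin{lemma}\label{rank}
Suppose $\epsilon_D\le1$. Then $V\ge\frac12+2^{-15}\epsilon_D$, and every linear model of order $N\le D/24-1$ has $\Delta\ge2^{-15}\epsilon_D$.
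\end{lemma}

\begin{proof}
Let $K=\lfloor(T-1)/2\rfloor\ge T/4$ and
\[
\phi=G_{2K}-\int G_{2K+1}\,\nu(dv_{2K+1}).
\]
Define $\widehat\phi$ likewise from $\widehat G$. For any function $\Psi$ of the first $K$ cycles of observations, $\E_\nu[\phi\Psi]=\E[\zeta\Psi]$. For an event $A$ determined by these observations, let $\tau_A$ equal $2K$ on $A$ and $2K+1$ elsewhere. Comparing $\tau_A$ with $\tau_{A^c}$ for $A=\{\phi>\widehat\phi\}$ gives $\E_\nu|\phi-\widehat\phi|\le2\Delta$. Taking $A=\{\phi>0\}$ in \eqref{guess} gives $V\ge\frac12+\frac12\E_\nu|\phi|$. The zero model has order $1$, so both claims follow from
\begin{equation}\label{goal}
\E_\nu|\phi-\widehat\phi|\ge2^{-14}\epsilon_D .
\end{equation}

\emph{Locating flips.} Let $\ell=\min\{K,\lceil1/(2p)\rceil\}$, and form $R=\lfloor K/\ell\rfloor$ consecutive blocks of $\ell$ cycles. We have $R\ell\ge T/8$ and $\ell\ge\min\{T,1/p\}/4$. Using also $\epsilon_D\le1$, we get
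\begin{equation}\label{blocks}
\sqrt R\,\ell p\ge\sqrt D\,\epsilon_D/6,\qquad R\le\max\{1,Tp\}\le D.
\end{equation}
Let $\chi$ be an independent uniform sign. In block $j$, let $k_j$ be the first cycle $k$ maximizing $\chi\sum_{i<k}o_i$, the sum running within the block.

The block contains exactly one flip with probability $\ell p(1-p)^{\ell-1}\ge\ell p/2$. Independently, with probability $1/2$, $\chi$ is the value of $\theta$ at the start of the block. Suppose both occur, with the flip in cycle $k$. Then $k_j=k$ provided that the sums $e_i+\dots+e_{k-1}$ for $i<k$ and $e_k+\dots+e_{i-1}$ for $i>k$ are all positive. A simple random walk with upward probability $3/4$ stays positive after time zero with probability $1/2$, and the two walks are independent. Hence
\begin{equation}\label{hit}
\E I_{k_j}\ge\ell p/16.
\end{equation}

\emph{A test function orthogonal to the model.} Fix all the $o_k,o'_k$ for $k\le K$. By Definition~\ref{linear}, the uniform average of $\widehat\phi$ over $(a_i,b_i)_{i>k}$ has the form $z_{2k-1}\cdot g_k(b_k)$. Here $z_{2k-1}$ does not involve $b_k$, and the map $g_k:\{\pm1\}^D\to\RR^N$ depends only on the fixed signs. Let $\psi_k$ be given by Lemma~\ref{dual} for the span of the constants and the coordinates of $g_k$. Then
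\[
\E_0\big[F\,\psi_k(a_k,b_k)\,\widehat\phi\,\big]=0
\]
for every function $F$ of $(a_i,b_i)_{i<k}$.

Add the terms $\psi_{k_j}(a_{k_j},b_{k_j})$ for $j=1,\dots,R$ in order, stopping as soon as the sum exceeds $3\sqrt R$ in absolute value. Call the result $\Psi$. Then $|\Psi|\le4\sqrt R$. For each value of $\chi$, the inclusion of a term depends only on the fixed signs and on earlier pairs, so $\E_\nu[\widehat\phi\Psi]=0$.

\emph{Correlation with the hidden sign.} Under the true law, condition on $\zeta$, $\chi$ and all the $I_k,o_k,o'_k$. By \eqref{dens}, the $R$ terms are independent, with means $\zeta I_{k_j}/(32\sqrt D)$ and variances at most $1$. By \eqref{blocks}, the partial sums of these means are at most $\sqrt R$ in absolute value. Kolmogorov's inequality shows that each term is included with probability at least $3/4$. Its inclusion is independent of its value. With \eqref{hit}, and averaging over $\chi$,
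\[
4\sqrt R\;\E_\nu|\phi-\widehat\phi|\ge\E[\zeta\Psi]\ge\frac34\cdot\frac1{32\sqrt D}\cdot\frac{R\ell p}{16}.
\]
Now \eqref{blocks} gives \eqref{goal}.
\end{proof}

\begin{lemma}\label{memory}
Every rule with $M$ states satisfies $J(\tau)\le\frac12+\frac12\epsilon_D\sqrt{(\log M)/D}$.
\end{lemma}

\begin{proof}
Let $A\subset\{\pm1\}^D$ have uniform mass $\pi>0$ and barycentre $\bar a$. Jensen's inequality gives
\[
e^{|\bar a|^2}\le\E_0[e^{\langle\bar a,a\rangle}\mid A]\le e^{|\bar a|^2/2}/\pi,
\]
so $|\bar a|^2\le2\log(1/\pi)$. For a partition into at most $M$ sets, the mean of $|\bar a|^2$ is thus at most $2\log M$.

Run the chain for $\lceil T/2\rceil$ cycles and condition on all the $I_k,o_k,o'_k$. The sign $\zeta$ remains uniform, and the record $(S_{2k-1},b_k)_k$ determines $\tau$. Let $P_\pm$ be the law of this record given $\zeta=\pm1$, and let $P_0$ be its law when all pairs $(a_k,b_k)$ are independent and uniform.

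Given the earlier record, $S_{2k-1}$ is a function of $a_k$ with at most $M$ values. By \eqref{dens}, the conditional likelihood ratio of $(S_{2k-1},b_k)$ is $1\pm I_k\langle\bar a,b_k\rangle/(2D)$, where $\bar a$ is the barycentre of the level set containing $a_k$. The conditional relative entropy is bounded by the $\chi^2$ divergence, which equals
\[
\frac{I_k\,\E_0|\bar a|^2}{4D^2}\le\frac{I_k\log M}{2D^2}.
\]
The chain rule and Pinsker's inequality give $\|P_\pm-P_0\|_1\le D^{-1}(\sum_kI_k\log M)^{1/2}$. The conditional mean of $\zeta(-1)^\tau$ is at most $\frac12\|P_+-P_-\|_1$, so it obeys the same bound. Since $\sum_kI_k$ is integer-valued with mean at most $Tp$, its square root has mean at most $\min\{Tp,\sqrt{Tp}\}$. Conclude by \eqref{guess}.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For all $m\ge1$, $T\ge3$ and $B\ge1$, one of the above models, which satisfy Assumptions A and B and condition \eqref{LB}, is such that
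\begin{itemize}
\item[(i)] every linear model of order $N\le B$ has $\Delta\ge c\,\mathcal E(T,B)$;
\item[(ii)] every rule with $M\le e^B$ states has $V-J(\tau)\ge c\,\mathcal E(T,B)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D$ be the least integer such that $D\ge2^{30}B$ and $\epsilon_D\le1$. Lemmas~\ref{rank} and~\ref{memory} give $\Delta\ge2^{-15}\epsilon_D$ in case (i), and $V-J(\tau)\ge2^{-16}\epsilon_D$ in case (ii). If $D\le2^{31}B$, then
\[
\epsilon_D\ge\tfrac14\mathcal E(T,D)\ge\tfrac14(2^{31})^{-5/2}\mathcal E(T,B),
\]
because the exponents in \eqref{rate} are at most $5/2$. Otherwise, minimality gives $\epsilon_{D-1}>1$, and $\epsilon_D\ge2^{-5/2}\epsilon_{D-1}\ge2^{-5/2}\mathcal E(T,B)$.
\end{proof}

These bounds hold for every realization of a random design. By \eqref{conseq}, Theorems~\ref{thN} and~\ref{thM} are therefore minimax optimal for $T\ge3$, up to constants independent of $T$, $N$ and $M$. Taking $m\ge\log N$ shows that the order in Proposition~\ref{free} is optimal as well. The two regimes of \eqref{rate} meet at $T=B^{2/m}$, when the expected number of flips in the example is of order one. The example uses a large observation alphabet, which is permitted because neither our assumptions nor those of \cite{SDN} impose regularity in $v$. Better rates in $M$ may hold when such regularity is available.

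\appendix
\section{Appendix: Proof of Theorem \ref{prop}}

We express the approximation as a change of weights along the hidden trajectory. Put
\[
\overline\rho_{t+1}=\EE_t\widehat\rho_{t+1},\qquad
K_{t+1}(u)=\frac{\widehat\rho_{t+1}(u)}{\overline\rho_{t+1}(u)},\qquad
K'_t=\frac{\widehat G_t}{\EE_t\widehat G_t}.
\]
A ratio is set to $1$ when its denominator vanishes; its numerator then vanishes almost surely. Evaluate these ratios at $v=Y$ and $u=X_{t+1}$, and define
\[
Z_0=Z_1=1,\qquad Z_{t+1}=Z_tK_{t+1},\qquad K_0'=1,\qquad H_t=H(X_t,Y_t).
\]
For almost every design and all measurable $\varphi\ge0$,
\begin{align}
\E[Z_t\varphi(X_t,Y_1,\dots,Y_t)]&=\E_\nu\lambda(\widehat\rho_t\varphi),\label{id1}\\
\E[Z_t\varphi(X_{t+1},Y_1,\dots,Y_{t+1})]&=\E_\nu\lambda(\overline\rho_{t+1}\varphi).\label{id2}
\end{align}
Indeed, \eqref{id1} holds for $t=1$. It implies \eqref{id2} by (a) and the Markov property. Applying \eqref{id2} to $K_{t+1}\varphi$ gives \eqref{id1} at time $t+1$. It follows that $\widehat J(\tau)=\E[Z_\tau K'_\tau H_\tau]$ for all $\tau$, so
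\begin{equation}\label{path}
\Delta\le\E\max_t|Z_t-1|+\E\max_tZ_tH_t|K'_t-1|.
\end{equation}
This bound covers stopping times chosen with knowledge of the whole design.

Write $\mathsf E=\EE\E$, with associated probability $\mathsf P$. If $U$ is either variable in (b) and $K=U/\EE_tU$, then \eqref{var} yields
\[
(\EE_tU)\,\EE_t|K-1|\le\sqrt N\,W_t,\qquad(\EE_tU)\,\EE_t(K-1)^2\le W_t.
\]
Since $\lambda$ and $\nu$ are probability measures, \eqref{id1}, \eqref{id2} and (c) give
\begin{align}
\mathsf E[Z_t|K_{t+1}-1|]&\le\kappa\sqrt N,&
\mathsf E[Z_tH_t|K'_t-1|]&\le\kappa\sqrt N,\label{m1}\\
\mathsf E[Z_t(K_{t+1}-1)^2]&\le\kappa,&
\mathsf E[Z_tH_t(K'_t-1)^2]&\le\kappa.\label{m2}
\end{align}
As $\max_t|Z_t-1|\le\sum_tZ_t|K_{t+1}-1|$, summing \eqref{m1} in \eqref{path} proves $\EE\Delta\le2T\kappa\sqrt N$.

For the second bound we may assume $\epsilon:=T\kappa\le1$. Since $\EE_tK_{t+1}=1$, the process $Z$ is a nonnegative martingale under $\mathsf P$ for the filtration generated by the entire chain and $\omega_1,\dots,\omega_{t-1}$. The inequality $x\log x\le x(x-1)$ gives
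\[
\EE_t[Z_{t+1}\log Z_{t+1}]\le Z_t\log Z_t+Z_t\,\EE_t(K_{t+1}-1)^2.
\]
By \eqref{m2}, $\mathsf E[Z_T\log Z_T]\le\epsilon$.

For downward deviations, use $(1-x)_+^2\le2(x\log x-x+1)$ and Doob's $L^2$ inequality for the submartingale $(1-Z_t)_+$. This gives
\[
\mathsf E\max_t(1-Z_t)_+\le2\sqrt{2\epsilon}.
\]
For upward deviations we use an inequality of Harremo\"es \cite{Har}, whose short proof we recall. Let $Z^*=\max_tZ_t$ and $x=\mathsf EZ^*\in[1,T+1]$. Doob's inequality reads $\mathsf P(Z^*\ge s)\le s^{-1}\mathsf E[Z_T1\{Z^*\ge s\}]$. Integrate over $s\ge1$, then apply Jensen's inequality under $Z_T\,d\mathsf P$ to $\log(Z^*/Z_T)$. We obtain
\[
x-1\le\mathsf E[Z_T\log Z^*]\le\mathsf E[Z_T\log Z_T]+\log x\le\epsilon+\log x.
\]
The function $x-1-\log x$ is increasing on $[1,\infty)$. It is at least $\epsilon$ at the point $1+\sqrt{2\epsilon}+\epsilon$, because this point is at most $e^{\sqrt{2\epsilon}}$. Hence $x\le1+\sqrt{2\epsilon}+\epsilon<4$, and
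\[
\mathsf E\max_t|Z_t-1|\le3\sqrt{2\epsilon}+\epsilon\le6\sqrt\epsilon.
\]
Finally, $H\le1$, the Cauchy--Schwarz inequality and \eqref{m2} give
\[
\mathsf E\max_tZ_tH_t|K'_t-1|\le(\mathsf EZ^*)^{1/2}\Big(\sum_t\mathsf E[Z_tH_t(K'_t-1)^2]\Big)^{1/2}\le2\sqrt\epsilon.
\]
Inserting the last two bounds in \eqref{path} yields $\EE\Delta\le8\sqrt{T\kappa}$. \qed

\end{document}
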